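# On a Short Proof of Stein's Convergence Theorem for Fixed End-Point Problems

Claude

*Autonomous unpublished manuscript*

A short proof is given of M. L. Stein's theorem on Newton's method for the system $\frac{d}{dx}g(x,y,y')=h(x,y,y')$, where $g$ and $h$ are of class $C^2$ and $g_{y'}$ is nonsingular. If the initial arc has nonconjugate end points and a sufficiently small residual, the iterates converge quadratically to a locally unique solution of class $C^3$ with the same end points. Existence, uniqueness, convergence, and the quadratic rate all come from one inequality for the Newton map.

## 1. Introduction

The Euler equations of the integral

$$I(y)=\int_a^b f(x,y,y')\,dx,\qquad y=(y_1,\dots,y_n),\tag{1}$$

are the case $g=f_{y'}$, $h=f_y$ of the system

$$\frac{d}{dx}g(x,y,y')=h(x,y,y').\tag{2}$$

Hestenes [2] proposed a form of Newton's method for finding extremals through two given points. Stein [1] proved that the method converges for the general system (2), and our subject is his main theorem [1, theorem 4]. His gradient method is an independent matter and is not considered.

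Stein's proof passes through thirteen lemmas. It uses the second variation of the operator associated with (2), a theorem of Hildebrandt and Graves on the differentiability of inverse operators, and Banach's bounded inverse theorem. The usual route today is to verify the hypotheses of Kantorovich's theorem [3], which leaves the analysis of the iteration to that theorem's proof. The proof below needs none of these results. Subtracting the equations that define two Newton steps gives an inequality which shows that the Newton map is a contraction of a ball. At the fixed point, the same inequality is the statement of quadratic convergence.

Section 2 describes the iteration, and sections 3 and 4 prove the standard estimates for the linearized problem. The inequality is derived in section 5 and the theorem in section 6, where the argument is also compared with earlier ones. These sections take for granted only finite-dimensional calculus, variation of constants for linear differential equations, the geometric series for operators, and the contraction principle. Section 7 deduces Stein's further theorems on Newton's method.

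## 2. The Equations and the Iteration

The assumptions throughout are those of [1]. The functions $g,h$ take values in $\mathbb R^n$ and are of class $C^2$ on an open region $R$ of $(x,y,y')$-space, and $\det g_{y'}\neq0$ on $R$.

A pair of vectors $p=(u,v)$ is measured by $|p|=\max(|u|,|v|)$. For an arc $y$ write $\hat y=(y,y')$. Let $Y$ be the Banach space of $C^1$ arcs on $[a,b]$ with $\|y\|=\max_x|\hat y(x)|$, and let $U$ be the closed subspace of arcs vanishing at $a$ and $b$. An arc of $Y$ is *admissible* if $(x,\hat y(x))\in R$ for all $x$. Along such an arc put

$$\delta g=g_y\eta+g_{y'}\eta',\qquad \delta h=h_y\eta+h_{y'}\eta'.$$

**Definition.** A point $x_1>a$ is *conjugate* to $a$ along $y$ if there is a $C^1$ arc $\eta\not\equiv0$ on $[a,x_1]$ which vanishes at $a$ and $x_1$ and satisfies $\frac{d}{dx}\delta g=\delta h$.

For continuous $\varphi,\psi:[a,b]\to\mathbb R^n$ define

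$$\Lambda(\varphi,\psi)(x)=\int_a^x e\,dt-\frac{x-a}{b-a}\int_a^b e\,dt,\qquad e(t)=\varphi(t)-\int_a^t\psi\,ds.\tag{3}$$

With the maximum norm on pairs $(\varphi,\psi)$, this is a bounded linear operator into $U$, of norm at most $2(1+b-a)^2$. The derivative of $\Lambda(\varphi,\psi)$ is $e$ minus its mean value, and the derivative of any $l\in U$ has mean value zero. Hence, for $l\in U$,

$$\Lambda(\varphi,\psi)=l\quad\Longleftrightarrow\quad e-l'\text{ is constant}\quad\Longleftrightarrow\quad\frac{d}{dx}(\varphi-l')=\psi.\tag{4}$$

Write $F(x,p)=(g,h)$. Stein's operator and its variation are

$$T(y)=\Lambda\big(F(x,\hat y)\big),\qquad \delta T(y)\eta=\Lambda\big(F_p(x,\hat y)\hat\eta\big)=\Lambda(\delta g,\delta h).\tag{5}$$

By (4), $T(y)=0$ if and only if $y$ solves (2). Likewise, the end points of $y$ are nonconjugate if and only if $\delta T(y)$ is one-to-one on $U$. Inverses of $\delta T(y)$ will always be taken on $U$.

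Newton's method is the iteration $y^{(k+1)}=N(y^{(k)})$, where $N(y)$ is determined by

$$\delta T(y)\big(N(y)-y\big)=-T(y),\qquad N(y)-y\in U.\tag{6}$$

## 3. Two Estimates for $T$ and $\delta T$

**Lemma 1.** *Let $y^{(0)}$ be admissible. There are constants $\alpha,M>0$ such that any arcs $y,z\in Y$ at distance at most $\alpha$ from $y^{(0)}$ are admissible and satisfy*

$$\|\delta T(z)\eta-\delta T(y)\eta\|\le M\|z-y\|\,\|\eta\|\qquad(\eta\in Y),\tag{7}$$

$$\|T(z)-T(y)-\delta T(y)(z-y)\|\le\tfrac12M\|z-y\|^2.\tag{8}$$

Choose $\alpha$ so that $R$ contains the compact tube $a\le x\le b$, $|p-\hat y^{(0)}(x)|\le\alpha$. Let $\mu>0$ bound the norm of the bilinear map $F_{pp}$ on the tube. Its cross sections are convex, so Taylor's formula gives, for $(x,p)$ and $(x,q)$ in the tube,

$$|F_p(x,q)-F_p(x,p)|\le\mu|q-p|,$$

$$|F(x,q)-F(x,p)-F_p(x,p)(q-p)|\le\tfrac12\mu|q-p|^2.$$

Take $p=\hat y(x)$, $q=\hat z(x)$, and apply $\Lambda$. This proves the lemma with $M=\mu\|\Lambda\|$.

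## 4. The Inverse of $\delta T$

The linearized problem is solved by the familiar shooting argument, as in [1, sections 6 and 7]. Writing the solution explicitly gives its bound as well.

**Lemma 2.** *If $y^{(0)}$ is admissible and has nonconjugate end points, then $\delta T(y^{(0)})$ maps $U$ one-to-one onto itself, and $\|\delta T(y^{(0)})^{-1}\|\le B$ for some constant $B>0$.*

Let $l\in U$ and introduce $\zeta=\delta g-l'$. By (4), an arc $\eta\in U$ satisfies $\delta T(y^{(0)})\eta=l$ exactly when it is the first component of a $C^1$ solution $w=(\eta,\zeta)$ of

$$\eta'=g_{y'}^{-1}(\zeta+l'-g_y\eta),\qquad \zeta'=h_y\eta+h_{y'}\eta'.\tag{9}$$

Substituting the first equation into the second puts (9) in the form $w'=Aw+Cl'$, with continuous matrices $A(x)$ and $C(x)$ independent of $l$. Let $\Phi$ be the fundamental matrix of $w'=Aw$ that equals the identity at $a$. The solutions with $\eta(a)=0$ are

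$$w(x)=\Phi(x)\left[\binom{0}{c}+\int_a^x\Phi^{-1}Cl'\,dt\right],\qquad c\in\mathbb R^n.\tag{10}$$

Thus $\eta(b)=Wc+\lambda(l)$, where $W$ is a fixed $n\times n$ matrix and $\lambda:U\to\mathbb R^n$ is linear and bounded.

Suppose $Wc=0$. The solution (10) with $l=0$ then has $\eta(a)=\eta(b)=0$. Nonconjugacy forces $\eta\equiv0$, and so $c=\zeta(a)=\delta g(a)=0$. Hence $W$ is invertible, and for each $l$ the condition $\eta(b)=0$ selects exactly one solution, namely that with $c=-W^{-1}\lambda(l)$. For this solution, (10) bounds $\max|w|$ by a constant multiple of $\|l\|$, and (9) then does the same for $\max|\eta'|$. This proves the lemma.

For the rest of the argument, let $y^{(0)}$ be admissible with nonconjugate end points. Let $\alpha,M,B$ be any constants with the properties stated in lemmas 1 and 2, and fix any $r$ with

$$0<r\le\alpha,\qquad BMr\le\tfrac18.\tag{11}$$

**Lemma 3.** *If $y\in Y$ and $\|y-y^{(0)}\|\le r$, then $\delta T(y)$ is invertible and $\|\delta T(y)^{-1}\|\le2B$. In particular, $y$ has nonconjugate end points.*

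By (7), $\delta T(y)=\delta T(y^{(0)})(1-E)$ on $U$, with $\|E\|\le BMr\le\frac18$. The series $1+E+E^2+\cdots$ inverts $1-E$ and has norm at most $2$. This proves the lemma.

## 5. An Inequality for the Newton Map

Let $S$ be the closed ball of arcs $y\in Y$ that have the same end points as $y^{(0)}$ and satisfy $\|y-y^{(0)}\|\le r$. By lemma 3, $N$ is defined on $S$, and its fixed points in $S$ are exactly the zeros of $T$ in $S$.

**Lemma 4.** *For all $y,z\in S$,*

$$\|N(y)-N(z)\|\le BM\,\|y-z\|\,\Big(\|y-z\|+2\|N(z)-z\|\Big).\tag{12}$$

Subtracting equation (6) at $z$ from equation (6) at $y$ and rearranging gives

$$\delta T(y)\big(N(y)-N(z)\big)=\big[T(z)-T(y)-\delta T(y)(z-y)\big]+\big[\delta T(z)-\delta T(y)\big]\big(N(z)-z\big).\tag{13}$$

Indeed, both sides equal $-T(y)-\delta T(y)(N(z)-y)$. By (8) and (7), the two terms on the right have norms at most $\frac12M\|y-z\|^2$ and $M\|y-z\|\,\|N(z)-z\|$. Since $N(y)-N(z)\in U$, lemma 3 yields (12).

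The idea of treating the Newton map as a contraction is old. It underlies Stein's estimate of successive iterates [1, theorem 1]. Ezquerro and Hernández-Verón [4] use fixed point ideas to obtain balls of convergence for twice continuously differentiable operators. Stein's estimate, however, compares two inverse operators, and this is what leads him to differentiate the inverse. Identity (13) avoids that comparison. It also retains the factor $N(z)-z$, so that one inequality gives both the contraction and the quadratic rate. No priority is claimed for so elementary an identity; what is offered here is the reduction of the theorem to it.

## 6. Convergence of Newton's Method

The following is Stein's main theorem, with the constants made explicit. His prescribed neighborhood is the ball of radius $r$, which may be chosen as small as desired.

**Theorem 1.** *Let $g,h$ be of class $C^2$ with $\det g_{y'}\ne0$ on $R$. Let $y^{(0)}$ be admissible with nonconjugate end points, let $r$ satisfy (11), and suppose that*

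$$\|T(y^{(0)})\|\le D,\qquad D=\frac{r}{2B}.$$

*Then the Newton iterates $y^{(k)}$ are defined, remain in $S$, and converge in $Y$ to an arc $\bar y$. This arc is the only solution of $T(y)=0$ that joins the end points of $y^{(0)}$ and lies within distance $r$ of $y^{(0)}$. It is of class $C^3$. The convergence is quadratic: for $k\ge0$,*

$$\|y^{(k+1)}-\bar y\|\le BM\|y^{(k)}-\bar y\|^2,\tag{14}$$

$$\|y^{(k+2)}-y^{(k+1)}\|\le3BM\|y^{(k+1)}-y^{(k)}\|^2.\tag{15}$$

The first step has length $\|N(y^{(0)})-y^{(0)}\|\le BD=r/2$. Hence (12) with $z=y^{(0)}$ gives, for every $y\in S$,

$$\|N(y)-y^{(0)}\|\le BMr(r+r)+\tfrac12r\le\tfrac34r.$$

So $N$ maps $S$ into itself. Since $S$ has diameter at most $2r$, (12) now gives, for all $y,z\in S$,

$$\|N(y)-N(z)\|\le6BMr\|y-z\|\le\tfrac34\|y-z\|.$$

The set $S$ is complete. By the contraction principle, $N$ has exactly one fixed point $\bar y$ in $S$, and $y^{(k)}\to\bar y$. Inequality (14) is (12) with $y=y^{(k)}$, $z=\bar y$. Inequality (15) is (12) with $y=y^{(k+1)}$, $z=y^{(k)}$.

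Only the smoothness of $\bar y$ remains, and for this the classical argument applies. Put $\zeta(x)=g(x,\bar y,\bar y')$. By (4), $\zeta$ is of class $C^1$ and $\zeta'=h(x,\bar y,\bar y')$. Since $\det g_{y'}\ne0$, the map $(x,u,v)\mapsto(x,u,g(x,u,v))$ has a local inverse of class $C^2$ at each point of $R$. Denote its last component by $V$. Because $\bar y'$ is continuous, near each point of $[a,b]$ we have

$$\bar y'=V(x,\bar y,\zeta),\qquad \zeta'=h\big(x,\bar y,V(x,\bar y,\zeta)\big).$$

The right sides are $C^2$ functions of $(x,\bar y,\zeta)$. The $C^1$ pair $(\bar y,\zeta)$ is therefore of class $C^2$, and hence of class $C^3$. This completes the proof.

For comparison, lemmas 1 and 2 are the work needed merely to check the hypotheses of Kantorovich's theorem, and its proofs use a form of lemma 3 as well. (On Newton's method for boundary value problems, see also [5].) The saving lies in what follows those lemmas.

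Ortega's proof [6] and the simplified proofs of Ferreira and Svaiter [7] and of Argyros and Ren [8] go on to analyze a scalar sequence or series and to show that it majorizes the iteration. Ciarlet and Mardare [9] give a shorter proof for a version with one constant, which carries several estimates through an induction and then treats uniqueness separately. Here all of this is replaced by (13) and the substitutions into (12). There is no auxiliary sequence, no induction beyond the contraction principle itself, and no passage to the limit in $T$. Uniqueness and the quadratic rate need no separate argument.

Kantorovich's theorem does give a better numerical threshold. When $\alpha$ is large enough it allows $B^2M\|T(y^{(0)})\|<\frac12$, against $\frac1{16}$ here. Stein's theorem requires only a sufficiently small residual, so no part of it is lost.

## 7. Estimates Near a Solution and the Fixed End-Point Problem

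The last assertion of lemma 3 is Stein's lemma on conjugate points [1, lemma 14]. The next result is [1, theorem 5]. Its proof also shows that a single value of $D$ serves for all initial arcs in a neighborhood.

**Theorem 2.** *Let $y^*$ be an admissible arc with nonconjugate end points and $T(y^*)=0$. Then every $y^{(0)}\in Y$ sufficiently near $y^*$ satisfies the hypotheses of theorem 1, whether or not it has the same end points as $y^*$.*

Choose $\alpha,M,B,r$ for the arc $y^*$, and let $\|y^{(0)}-y^*\|\le r/2$. By lemmas 1 and 3 applied at $y^*$, the arc $y^{(0)}$ is admissible with nonconjugate end points, and the constants $r/2,\ M,\ 2B,\ r/2$ serve for it in place of $\alpha,M,B,r$. They satisfy (11) and give $D=r/(8B)$. By (8), $T(y^{(0)})\to0$ as $y^{(0)}\to y^*$. Thus $\|T(y^{(0)})\|\le D$ for all $y^{(0)}$ near enough to $y^*$, which proves the theorem.

To pass from extremals to minima we use the classical sufficiency theorem that Stein uses at the same point [10, p. 42, corollary 16.1]. It states that if $R$ is convex in $y'$ and $f_{y'y'}$ is positive definite throughout $R$, then an extremal along which no point of $(a,b]$ is conjugate to $a$ gives (1) a strong relative minimum. With it we obtain [1, theorems 6 and 7].

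**Theorem 3.** *Let $g=f_{y'}$ and $h=f_y$ be of class $C^2$, let $R$ be convex in $y'$, and let $f_{y'y'}$ be positive definite on $R$. Suppose that $y^{(0)}$ either satisfies the hypotheses of theorem 1 or is sufficiently near an admissible minimizing arc $y^*$ with nonconjugate end points. Then the Newton iterates converge quadratically to a locally unique $C^3$ extremal $\bar y$ joining the end points of $y^{(0)}$. If no point of $(a,b)$ is conjugate to $a$ along $\bar y$, then $\bar y$ gives (1) a strong relative minimum.*

A minimizing arc satisfies the Euler equations in integrated form, so $T(y^*)=0$, and theorem 2 reduces the second case to the first. Theorem 1 then supplies $\bar y$. By lemma 3, $b$ is not conjugate to $a$ along $\bar y$. If no interior point is conjugate to $a$ either, the sufficiency theorem applies, and the proof is complete.
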